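\documentclass[a4paper,10pt]{article}
\usepackage[utf8]{inputenc}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm,enumerate}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\theoremstyle{definition}
\newtheorem{algorithm}{Algorithm}
\newcommand{\x}{\mathbf x}\newcommand{\y}{\mathbf y}\newcommand{\e}{\mathbf e}
\newcommand{\w}{\mathbf w}\newcommand{\p}{\mathbf p}\newcommand{\s}{\mathbf s}
\newcommand{\ba}{\mathbf a}\newcommand{\bb}{\mathbf b}\newcommand{\bd}{\mathbf d}
\newcommand{\bh}{\mathbf h}\newcommand{\bn}{\mathbf n}\newcommand{\br}{\mathbf r}
\newcommand{\bu}{\mathbf u}\newcommand{\bv}{\mathbf v}
\newcommand{\bxi}{\boldsymbol\xi}\newcommand{\bchi}{\boldsymbol\chi}
\newcommand{\bnu}{\boldsymbol\nu}\newcommand{\bpsi}{\boldsymbol\psi}
\newcommand{\bdel}{\boldsymbol\delta}\newcommand{\brho}{\boldsymbol\rho}
\newcommand{\bze}{\boldsymbol\zeta}
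\newcommand{\Ex}{\mathbb E}\newcommand{\Ot}{\widetilde O}
\newcommand{\Gap}{\operatorname{Gap}}\newcommand{\tr}{^{\top}}

\title{Tight Round Bounds and Work-Optimal Parallel Decomposition for SVMs Training}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We study how few synchronization rounds suffice to train a kernel Support Vector Machine, and whether few rounds must be paid for with extra work. Let $\kappa=nCK/\varepsilon$, where $n$ is the number of samples, $C$ the penalty parameter, $K$ a bound on the kernel and $\varepsilon$ the accuracy. We prove that deterministic methods based on gradients and regularized linear systems in the kernel matrix need $\Omega(\kappa^{1/5})$ rounds in the worst case, and we match this bound up to logarithmic factors. A randomized version of our method needs no linear system oracle and computes essentially as many kernel columns as sequential decomposition. For fixed $C,K,\varepsilon$ and every kernel, it has depth $\Ot(n^{1/5})$, work $\Ot(n^2)$ and storage $\Ot(n^{6/5})$. It therefore scales linearly up to $n^{9/5}$ processors.
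\end{abstract}
\noindent\textbf{Keywords.} Support Vector Machine, Decomposition Algorithm, Parallel Computing, Interior Point Method, Lower Bound

\section{Introduction}
A Support Vector Machine (SVM) learns a classifier from samples $(\mathbf z_i,y_i)$, $i=1,\dots,n$, with labels $y_i\in\{-1,1\}$, by solving
\begin{equation}\label{svm}
\min_{\x}\ f(\x):=\tfrac12\x\tr Q\x-\e\tr\x,\qquad \y\tr\x=0,\qquad \mathbf 0\le\x\le C\e .
\end{equation}
Here $\e$ is the all-ones vector and $Q_{ij}=y_iy_j\mathcal K(\mathbf z_i,\mathbf z_j)$ for a positive semidefinite kernel $\mathcal K$. A feasible $\x$ is an \emph{$\varepsilon$-solution} if $f(\x)\le f^*+\varepsilon nC$, where $f^*$ is the optimal value and $0<\varepsilon\le1$. This is an error $\varepsilon$ on the scale of the average hinge loss. Given $K\ge\max_iQ_{ii}$, we set
$$\kappa:=nCK/\varepsilon ,$$
and we enlarge $K$, if necessary, so that $\kappa\ge1$.

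When $Q$ does not fit in memory, decomposition methods \cite{platt,joachims} compute a few of its columns at each iteration. With a suitable selection rule they need $\Ot(n+\kappa)$ iterations of two columns each \cite{list}, but these iterations are sequential. Manno, Palagi and Sagratella \cite{mps} proposed to solve many small subproblems at once and to combine the results through a common stepsize. Their experiments show a gain from parallelism, while their analysis is asymptotic and does not quantify it. Guarantees for simultaneous coordinate steps, such as those in \cite{rt}, require weakly coupled variables. This leaves a basic question: on an arbitrary kernel, into how few rounds can the work of sequential decomposition be packed?

For fixed $C,K,\varepsilon$, accelerated gradient methods \cite{nesterov} and interior point methods \cite{nn} take $\Ot(n^{1/2})$ rounds. Acceleration with a ball oracle \cite{ball}, applied to a smoothed hinge loss, takes $\Ot(n^{1/3})$ linear systems, and the same exponent for products with the data matrix follows from \cite{kos1}. For separating data with margin $\rho$, where $\rho^{-2}$ plays the role of $\kappa$, Karmarkar, O'Carroll and Sidford \cite{kos2} recently obtained depth $\Ot(\rho^{-2/3})$. This is again the exponent $1/3$, and for that problem it is optimal among deterministic methods based on matrix-vector products \cite{ks}.

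In this work we show that the right exponent for problem \eqref{svm} is $1/5$ once linear systems are allowed, and that it can be reached without extra kernel evaluations.
\begin{itemize}
\item Consider deterministic methods that access $Q$ through products and through systems $(Q+P)\bu=\bh$, with arbitrary $P\succ0$. With $S$ simultaneous queries per round, they need $\Omega(\min\{\kappa,n/S^3\}^{1/5})$ rounds (Theorem \ref{th:det}). Theorem \ref{th:rand} extends the bound to randomized methods with slightly inexact answers.
\item Conversely, $\Ot(\kappa^{1/5})$ systems with diagonal $P$ suffice (Theorem \ref{th:main}(i)).
\item The systems can be replaced by computations on random working sets. The whole training then has depth $\Ot(\kappa^{1/5})$ and computes $\Ot(n+\kappa)$ kernel columns (Theorem \ref{th:main}(ii)).
\end{itemize}
For fixed $C,K,\varepsilon$ the total work is $\Ot(n^2)$. This is the order of the lower bound on kernel evaluations proved in \cite{cms} for SVMs without bias.

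From \cite{mps} we take the pattern of independent proximal subproblems followed by a common stepsize. Proximal terms are known in interior point methods \cite{pg}. Raising barrier weights to permit longer steps is an idea of M\k{a}dry \cite{madry}, related to the width reduction of \cite{ckmst}. Sampled preconditioners for kernel systems appear, e.g., in \cite{falkon}, and our lower bounds use the resisting oracles and hidden chains of \cite{ny,nem}. To our knowledge, the energy inequality of Section \ref{sec:analysis} and the chain of Section \ref{sec:lower} are new.

Section \ref{sec:prelim} collects preliminary results. Section \ref{sec:alg} states the method and Section \ref{sec:analysis} analyzes it. Section \ref{sec:sets} constructs the working sets. The upper and lower bounds are proved in Sections \ref{sec:global} and \ref{sec:lower}, and Section \ref{sec:remarks} discusses their scope.

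\paragraph{Notation}
We write vectors in bold, $\|\cdot\|$ for the Euclidean and spectral norms, $\|\bu\|_M^2=\bu\tr M\bu$, and $\mathbf 1_i$ for the $i$-th unit vector. The symbol $\Ot$ hides powers of $\log(2n\kappa/\varepsilon)$. We use exact real arithmetic. An arithmetic operation, a comparison, a root of a scalar equation of degree at most three, a random index and a kernel evaluation each cost one unit. \emph{Work} is the total cost, and \emph{depth} is the length of the longest chain of dependent operations.

Dividing $\x$ and $f$ by $C$ turns $(Q,C,K)$ into $(CQ,1,CK)$ and preserves $\kappa$ and $\varepsilon$-solutions. Hence \emph{from now on $C=1$}. We write $Q=A\tr A$, where the $n\times n$ matrix $A$ has columns $\ba_i$ with $\|\ba_i\|^2\le K$. The matrix $A$ is never computed.

\section{Duality Gap and Preliminary Results}\label{sec:prelim}
The primal objective of a classifier $\w$ with bias $\beta$ is
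$$\Phi(\w,\beta):=\tfrac12\|\w\|^2+\sum_i\max\{0,-r_i\},\qquad \br:=A\tr\w+\beta\y-\e .$$
For $\x\in[0,1]^n$, expanding the square shows that
\begin{equation}\label{gap}
\begin{split}
\Gap_\beta(\w,\x)&:=\Phi(\w,\beta)+f(\x)+\beta\y\tr\x\\
&=\tfrac12\|\w-A\x\|^2+\sum_i\max\{x_ir_i,-(1-x_i)r_i\}\ \ge0 .
\end{split}
\end{equation}
In particular $\Phi(\w,\beta)\ge-f^*$. Until Section \ref{sec:global} we fix $\beta$ with $|\beta|\le1+nK$, and our aim is to make \eqref{gap} small.

Let $T:=3\kappa^{1/5}$. Each variable has two barrier weights $l_i,u_i\ge1$. For $t\in(0,1)$ define
$$\psi_i(t):=\frac{u_i}{1-t}-\frac{l_i}{t},\qquad g(t):=\max\Big\{\min\{t,1-t\},\frac1T\Big\}.$$
At a point $\x\in(0,1)^n$ we write $\bpsi=(\psi_i(x_i))_i$, $g_i=g(x_i)$ and
$$h_i:=\big(T/g_i+\psi_i'(x_i)\big)^{-1}\le g_i/T\le1/T .$$

\begin{lemma}\label{lem:scalar}
Let $x_i,t\in(0,1)$, $\Delta=t-x_i$ and $B_i=\Delta\,(\psi_i(t)-\psi_i(x_i))$. Then
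\begin{enumerate}[\rm(a)]
\item $\Delta^2\le\Delta^2/g_i\le B_i$ and $\Delta^2/\big(g_i(g_i+|\Delta|)\big)\le B_i$;
\item $h_i\,|\psi_i(t)-\psi_i(x_i)-\psi_i'(x_i)\Delta|\le B_i/T$;
\item $\psi_i(x_i)\Delta\le\sqrt{(l_i+u_i)B_i}$ and $\psi_i(x_i)^2\le(l_i+u_i)\psi_i'(x_i)$.
\end{enumerate}
\end{lemma}
\begin{proof}
Drop the index and let $m=\min\{x,1-x\}\le g$. Direct computation gives
$$B=B'+B'',\qquad B'=\frac{l\Delta^2}{xt},\qquad B''=\frac{u\Delta^2}{(1-x)(1-t)},$$
$$\psi(t)-\psi(x)-\psi'(x)\Delta=\frac{B''}{1-x}-\frac{B'}{x}.$$
For (a), assume by symmetry that $m=x$, and use $t\le\min\{1,g+|\Delta|\}$ in $B'$.

For (b) it suffices to show $h\le m/T$. If $m\ge1/T$, then $h\le g/T=m/T$. Otherwise $h\le1/\psi'(x)\le m^2\le m/T$.

For (c), assume by symmetry that $\Delta\ge0$. Then $\psi(x)\Delta\le u\Delta/(1-x)\le\sqrt{uB''}$. The last claim is the Cauchy--Schwarz inequality.
\end{proof}

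The method keeps a path parameter $\sigma>0$ and an estimate $\p$ of $\w-A\x$. We define
$$\bv:=\sigma\br+\bpsi,\qquad \bnu:=\p-(\w-A\x),$$
$$E:=\sigma\|\p\|^2+\sum_ig_iv_i^2,\qquad W:=\sum_i(l_i+u_i).$$

\begin{proposition}\label{pr:gap}
$\Gap_\beta(\w,\x)\le(E+W)/\sigma+\|\bnu\|^2$.
\end{proposition}
\begin{proof}
We have $\frac12\|\w-A\x\|^2\le\|\p\|^2+\|\bnu\|^2$. Since $v-1/a\le av^2/4$ for $a>0$,
$$\sigma x_ir_i\le l_i+x_i\Big(v_i-\frac1{1-x_i}\Big)\le l_i+\tfrac14x_i(1-x_i)v_i^2\le l_i+g_iv_i^2 .$$
Symmetrically, $-\sigma(1-x_i)r_i\le u_i+g_iv_i^2$. Substitute these bounds in \eqref{gap}.
\end{proof}

Thus an energy $E$ of order $n$ is harmless when $\sigma$ has order $1/\varepsilon$. The iterates may stay much farther from the central path than in a short-step interior point method.

\section{A Parallel Decomposition Method}\label{sec:alg}
We use the parameters
$$\sigma_0=\frac1{2(1+nK)},\qquad\sigma_*=\frac{243}{\varepsilon},\qquad L=\ln\frac{\sigma_*}{\sigma_0},$$
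$$\eta=\frac1{40L},\qquad\tau=\frac n{12T^3},\qquad N=\lceil120L^2T\rceil .$$
They satisfy $T\ge3$, $L\ge6$ and
\begin{equation}\label{five}
\sigma_*nK=T^5 .
\end{equation}
A superscript $+$ marks the value of a quantity at the next iteration.

\begin{algorithm}[Weighted Parallel Decomposition]\label{alg}\mbox{}
\begin{description}
\item[Initialization] Set $\x=\e/2$, $\w=A\x$, $\p=\mathbf0$, $\sigma=\sigma_0$ and all $l_i=u_i=1$.
\item[Do while] ($\sigma<\sigma_*$ and fewer than $N$ iterations have been made)
\begin{description}
\item[S.1 (Scaling)] Set $H=\operatorname{diag}(h_i)$, $M=(T+1)I+\sigma AHA\tr$ and $\bxi^0=-\bv-\eta\sigma\br/T$.
\item[S.2 (Direction)] Compute an approximate solution $\bd$ of $M\bd=AH\bxi^0-\p$. Set $\bxi=\bxi^0-\sigma A\tr\bd$.
\item[S.3 (Parallel computation)] For a trial value $\alpha$, compute independently for each $i$ the solution $t=x_i(\alpha)\in(0,1)$ of
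\begin{equation}\label{row}
T(t-x_i)/g_i+\psi_i(t)-\psi_i(x_i)=\alpha\xi_i .
\end{equation}
Let $\bchi(\alpha)=\x(\alpha)-\x-\alpha H\bxi$.
\item[S.4 (Stepsize)] If $\|\bchi(1)\|_1\le\tau$, take $\alpha=1$ (\emph{full step}). Otherwise find by bisection $\alpha\in(0,1)$ with $\tau/2\le\|\bchi(\alpha)\|_1\le\tau$ (\emph{short step}).
\item[S.5 (Update)] With $\gamma=\alpha\eta/T$, set
$$\x^+=\x(\alpha),\qquad\sigma^+=(1+\gamma)\sigma,\qquad\w^+=\w+\frac{\alpha}{1+\gamma}\bd .$$
Set $\p^+=\p+\w^+-\w-A\widetilde{\Delta\x}$, where $\widetilde{\Delta\x}$ is an estimate of $\Delta\x:=\x^+-\x$.
\item[S.6 (Weights)] For each $i$ let $\hat v_i=\sigma^+r_i^++\psi_i(x_i^+)$, with the old weights, and $\omega_i=\max\{0,1-g_i/g_i^+\}$. If $\hat v_i>0$, add $\omega_i\hat v_ix_i^+$ to $l_i$. Otherwise add $\omega_i|\hat v_i|(1-x_i^+)$ to $u_i$.
\end{description}
\item[End While]
\item[Return] $(\w,\x)$.
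\end{description}
\end{algorithm}

The left side of \eqref{row} increases from $-\infty$ to $+\infty$ on $(0,1)$. So $x_i(\alpha)$ is unique, continuous in $\alpha$, and a root of a cubic. Since $\bchi(0)=\mathbf0$, step \textbf{S.4} is well defined. Step \textbf{S.6} makes $v_i^+=(1-\omega_i)\hat v_i$, and therefore
\begin{equation}\label{shrink}
g_i^+(v_i^+)^2\le g_i\hat v_i^2 .
\end{equation}

We measure progress by the potential
$$\Psi:=E+W/6+\sigma_*\|\bnu\|^2 .$$
Let $\s:=M\bd-AH\bxi^0+\p$ be the residual at \textbf{S.2}. The two approximations must meet the following conditions.
\begin{description}
\item[(A1)] Given the past, $\Ex\,\sigma\|\s\|^2\le\eta^2\Psi/(7T)$.
\item[(A2)] Given the past and $\bd$, the estimate $\widetilde{\Delta\x}$ has mean $\Delta\x$, and $\sigma_*\Ex\|A(\widetilde{\Delta\x}-\Delta\x)\|^2\le T\|\Delta\x\|^2/6$.
\end{description}
They hold trivially for the \emph{exact version}, in which $\s=\mathbf0$ and $\widetilde{\Delta\x}=\Delta\x$.

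\section{Theoretical Analysis}\label{sec:analysis}
For one iteration let $B=\sum_iB_i$, with $B_i$ as in Lemma \ref{lem:scalar} for $t=x_i^+$, and let $\bchi=\bchi(\alpha)$. Equation \eqref{row} gives
$$\chi_i=-h_i\big(\psi_i(x_i^+)-\psi_i(x_i)-\psi_i'(x_i)\Delta x_i\big).$$
By Lemma \ref{lem:scalar}(b),
\begin{equation}\label{chi}
\|\bchi\|_1\le B/T .
\end{equation}
This estimate explains the exponent. An iteration dissipates energy of order $TB$, so over $T$ iterations $B$ is typically of order $n/T^2$. The linearization error injects energy $\sigma K(B/T)^2$. The two are balanced when \eqref{five} holds.

\begin{proposition}\label{pr:energy}
Under {\rm(A1)} and {\rm(A2)}, given the past,
$$\Ex\big[\Psi^++TB/8\big]\le(1+13\eta^2/T)\,\Psi .$$
\end{proposition}
\begin{proof}
Let $\Delta\w=\w^+-\w$, $\Delta\p=\Delta\w-A\Delta\x$, $\hat\p=\p+\Delta\p$ and $\Delta\bv=\hat\bv-\bv$. Set
$$V=\sum_ig_i\Delta v_i^2,\qquad \hat E=\sigma\|\hat\p\|^2+\sum_ig_i\hat v_i^2,$$
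$$\Gamma=V+TB+\sigma\|\Delta\p\|^2+T\sigma\|\Delta\w\|^2 .$$

\emph{Residual identities.} By \textbf{S.5}, $\sigma^+\br^+-\sigma\br=\gamma\sigma\br+\alpha\sigma A\tr\bd$. Together with \eqref{row}, this gives
\begin{align}
\alpha v_i&=-\Delta v_i-T\Delta x_i/g_i,\label{idv}\\
\Delta\x\tr\Delta\bv&=B+\gamma\sigma\br\tr\Delta\x+\alpha\sigma\bd\tr A\Delta\x .\label{idx}
\end{align}
Next, $\s=(T+1)\bd-AH\bxi+\p$. Multiply by $\alpha$ and use $\alpha H\bxi=\Delta\x-\bchi$ and $\alpha\bd=(1+\gamma)\Delta\w$ to get
\begin{equation}\label{idp}
\alpha\p=-\Delta\p-\alpha T\bd+\bdel,\qquad\bdel:=\alpha\s-A\bchi-\gamma\Delta\w .
\end{equation}
By \textbf{S.4}, \eqref{five} and \eqref{chi}, $\sigma\|A\bchi\|^2\le\sigma_*K\tau B/T=TB/12$. Hence
\begin{equation}\label{delta}
\sigma\|\bdel\|^2\le3\alpha^2\sigma\|\s\|^2+\tfrac14TB+\tfrac14\sigma\|\Delta\w\|^2 .
\end{equation}

\emph{Dissipation.} From \eqref{idv}, \eqref{idx} and $\alpha\le1$,
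\begin{align*}
\alpha\sum_ig_i(\hat v_i^2-v_i^2)&=(\alpha-2)V-2T\Delta\x\tr\Delta\bv\\
&\le-V-2TB-2\alpha\eta\sigma\br\tr\Delta\x-2\alpha T\sigma\bd\tr A\Delta\x .
\end{align*}
From \eqref{idp},
\begin{align*}
\alpha(\|\hat\p\|^2-\|\p\|^2)&=(\alpha-2)\|\Delta\p\|^2+2\bdel\tr\Delta\p-2\alpha T\bd\tr\Delta\p\\
&\le-\tfrac12\|\Delta\p\|^2+2\|\bdel\|^2-2T\|\Delta\w\|^2+2\alpha T\bd\tr A\Delta\x .
\end{align*}
Multiply the second inequality by $\sigma$ and add it to the first. The terms in $\bd\tr A\Delta\x$ cancel. Using \eqref{delta} and $\sigma\br=\bv-\bpsi$, we obtain
$$\alpha(\hat E-E)\le-\tfrac12\Gamma-TB+6\alpha^2\sigma\|\s\|^2+2\alpha\eta(\bpsi-\bv)\tr\Delta\x .$$
By Lemma \ref{lem:scalar}(c),
$$2\alpha\eta\,\bpsi\tr\Delta\x\le2\alpha\eta\sqrt{WB}\le\tfrac12TB+2\alpha^2\eta^2W/T .$$
By \eqref{idv} and Lemma \ref{lem:scalar}(a), $-\alpha\bv\tr\Delta\x\le\sqrt{VB}+TB\le2\Gamma$. Therefore
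\begin{equation}\label{b1}
\hat E-E\le-(\tfrac12-4\eta)\Gamma/\alpha-\tfrac12TB+6\sigma\|\s\|^2+2\eta^2W/T .
\end{equation}

\emph{Growth of $\sigma$.} By \eqref{idp}, $\alpha\hat\p=-(1-\alpha)\Delta\p-(1+\gamma)T\Delta\w+\bdel$. With \eqref{delta} this gives $\alpha^2\sigma\|\hat\p\|^2\le4T\Gamma+9\alpha^2\sigma\|\s\|^2$, and so
\begin{equation}\label{b2}
(\sigma^+-\sigma)\|\hat\p\|^2\le4\eta\Gamma/\alpha+\sigma\|\s\|^2 .
\end{equation}

\emph{Growth of the weights.} Since $g$ is $1$-Lipschitz, $\omega_i\le|\Delta x_i|/(g_i+|\Delta x_i|)$. Lemma \ref{lem:scalar}(a) then yields $\omega_i^2\le\omega_i|\Delta x_i|/g_i\le B_i$. By \eqref{idv}, $\alpha|\hat v_i|\le T|\Delta x_i|/g_i+|\Delta v_i|$. Since $g_i\ge1/T$,
$$\alpha\omega_i|\hat v_i|\le TB_i+\tfrac12g_i\Delta v_i^2+\frac{\omega_i^2}{2g_i}\le\tfrac32TB_i+\tfrac12g_i\Delta v_i^2 .$$
Summing over $i$ gives
\begin{equation}\label{b3}
(W^+-W)/6\le\Gamma/(4\alpha).
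\end{equation}

\emph{Sampling error.} Both $\p^+-\hat\p$ and $\bnu^+-\bnu$ equal $A(\Delta\x-\widetilde{\Delta\x})$. We have $\sigma^+\le2\sigma_*$ and $\|\Delta\x\|^2\le B$. So, given $\bd$, condition (A2) implies
\begin{equation}\label{b4}
\Ex\big[\sigma^+\|\p^+\|^2+\sigma_*\|\bnu^+\|^2\big]\le\sigma^+\|\hat\p\|^2+\sigma_*\|\bnu\|^2+\tfrac12TB .
\end{equation}

Combining \eqref{shrink} with \eqref{b1}--\eqref{b4}, we find that, given $\bd$,
$$\Ex\Psi^+\le\Psi-(\tfrac14-8\eta)\Gamma/\alpha+7\sigma\|\s\|^2+2\eta^2W/T .$$
The claim follows from $\eta\le1/64$, $\Gamma/\alpha\ge TB$, $W\le6\Psi$ and (A1).
\end{proof}

\begin{theorem}\label{th:box}
Under {\rm(A1)} and {\rm(A2)}, Algorithm \ref{alg} returns a pair with $\Gap_\beta(\w,\x)\le\varepsilon n/2$ with probability at least $3/4$. The exact version always does so. The expected total number of trials at {\bf S.4} is $\Ot(N)$.
\end{theorem}
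\begin{proof}
Initially $\bpsi=\mathbf0$ and $|r_i|\le2(1+nK)$, so $|v_i|\le1$ and $\Psi\le n/2+n/3$. Let $\Xi$ be the current $\Psi$ plus the sum of $TB/8$ over past iterations, kept constant after termination. By Proposition \ref{pr:energy}, at every stage
$$\Ex\,\Xi\le(1+13\eta^2/T)^Nn\le3n .$$
Hence the final value satisfies $\Xi\le14n$ with probability at least $3/4$, and always in the exact version. Assume that this holds.

There are at most $1+L/\ln(1+\eta/T)\le41L^2T$ full steps. By \eqref{chi}, a short step has $TB/8\ge T^2\tau/16=n/(192T)$. So there are at most $2688T\le75L^2T$ short steps. The total is less than $N$, and thus the algorithm stops with $\sigma\ge\sigma_*$. Proposition \ref{pr:gap} gives
$$\Gap_\beta(\w,\x)\le6\Psi/\sigma_*\le84n/\sigma_*\le\varepsilon n/2 .$$

It remains to count the trials. Differentiating \eqref{row} shows that $\|\bchi(\alpha)\|_1$ is $\|\bxi\|_1$-Lipschitz in $\alpha$. So \textbf{S.4} takes $O(\log(2+\|\bxi\|_1/\tau))$ trials. Now $v_i^2\le T\Psi$, $\w=A\x+\p-\bnu$, and $\bd=M^{-1}(AH\bxi^0-\p+\s)$ with $\|M^{-1}\|,\|H\|\le1$. Since $\Psi\ge n/3$, it follows that $\|\bxi\|_1^2$ is at most $\Psi+\sigma\|\s\|^2$ times a polynomial in $n,\kappa,1/\varepsilon$. Jensen's inequality completes the proof.
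\end{proof}

\section{Construction of the Working Sets}\label{sec:sets}
We now meet (A1) and (A2) with few kernel columns. Let $q=\lceil700T^4/\eta^2\rceil$ and $\theta=T^4/q$. For a vector $\bu$, draw a working set $i_1,\dots,i_q$ of independent uniform indices and put
$$\mathcal S(\bu):=\frac nq\sum_{j=1}^q(\mathbf 1_{i_j}\tr\bu)\,\mathbf 1_{i_j}.$$
Each use of $\mathcal S$ draws a new working set. The estimate is unbiased and, by \eqref{five},
\begin{equation}\label{var}
\sigma_*\Ex\|A(\mathcal S(\bu)-\bu)\|^2\le\sigma_*nK\|\bu\|^2/q=\theta T\|\bu\|^2 .
\end{equation}
Thus $\widetilde{\Delta\x}=\mathcal S(\Delta\x)$ satisfies (A2). For (A1) we need a preconditioner.

\begin{lemma}\label{lem:prec}
Draw $\bar q=\lceil150T^3\ln(40nN)\rceil$ independent uniform indices. Let $U$ have one column $\big(\sigma nh_i/(\bar q(T+1))\big)^{1/2}\ba_i$ for each drawn index $i$. With $O(\log T)$ products of $\bar q\times\bar q$ matrices, one computes from $U\tr U$ a symmetric matrix $Z$ such that $Y=(I-UZU\tr)/(T+1)$ satisfies
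\begin{equation}\label{prec}
\|I-M^{1/2}YM^{1/2}\|\le1/2
\end{equation}
with probability at least $1-1/(20N)$.
\end{lemma}
\begin{proof}
We use the matrix Chernoff bound \cite{tropp}. If $X_j$ are independent positive semidefinite $n\times n$ matrices with $\|X_j\|\le a$ and $\sum_j\Ex X_j=I$, then for $t\in(0,1)$ the probability that $\|\sum_jX_j-I\|>t$ is at most $2n\exp(-t^2/(3a))$.

Let $\widetilde M=(T+1)(I+UU\tr)$. Then $M^{-1/2}\widetilde MM^{-1/2}$ is the sum, over the drawn indices, of
$$M^{-1/2}\big((T+1)I+\sigma nh_i\ba_i\ba_i\tr\big)M^{-1/2}/\bar q .$$
The sum has mean $I$, and by \eqref{five} each term has norm at most $2T^3/\bar q$. Taking $t=1/5$ gives $\|I-M^{1/2}\widetilde M^{-1}M^{1/2}\|\le1/4$ with the stated probability.

By the Woodbury formula, $Y=\widetilde M^{-1}$ when $Z=(I+U\tr U)^{-1}$. Since $\|U\|^2\le T^3$ and $\|M\|\le2T^4$, it suffices to approximate this inverse within $1/(8T^6)$ in norm. We use repeated squaring, as in \cite{pan}. With $X=I-(I+U\tr U)/(2T^3)$,
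$$Z:=\frac1{2T^3}\prod_{j=0}^{k-1}\big(I+X^{2^j}\big)=(I+U\tr U)^{-1}\big(I-X^{2^k}\big).$$
The error is at most $\exp(-2^k/(2T^3))$, so $k=O(\log T)$ is enough.
\end{proof}

\begin{lemma}\label{lem:solve}
Suppose that \eqref{prec} holds, and let $J=\lceil\log_2(3q)\rceil$. Set $\brho_0=A\mathcal S(H\bxi^0)-\p$ and, for $0\le j<J$,
$$\bd_j=Y\brho_j,\qquad\brho_{j+1}=\brho_j-(T+1)\bd_j-\sigma A\mathcal S(HA\tr\bd_j).$$
Then $\bd=\sum_{j<J}\bd_j$ satisfies {\rm(A1)}.
\end{lemma}
\begin{proof}
The sampling errors $\bn_0=\brho_0-(AH\bxi^0-\p)$ and $\bn_{j+1}=\brho_{j+1}-(\brho_j-M\bd_j)$ are martingale differences, and
$$\s=\sum_{j=0}^J\bn_j-\brho_J .$$
Since $\bxi^0=-(1+\eta/T)\bv+\eta\bpsi/T$, Lemma \ref{lem:scalar}(c) gives
$$\|\bxi^0\|_H^2\le3E/T+2\eta^2W/T^2\le3\Psi/T .$$
By \eqref{var} and $H\preceq I/T$, we get $\sigma\Ex\|\bn_0\|^2\le3\theta\Psi/T$. In the same way, given $\brho_j$,
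$$\Ex\|\bn_{j+1}\|^2\le\theta\|\bd_j\|_M^2\le\tfrac94\theta\|\brho_j\|_{M^{-1}}^2 .$$

Put $a_j=\sigma\Ex\|\brho_j\|^2_{M^{-1}}$. From $\sigma H^{1/2}A\tr M^{-1}AH^{1/2}\preceq I$ and $M\succeq TI$,
$$a_0\le(2+\theta)\|\bxi^0\|_H^2+2E/T\le9\Psi/T .$$
By \eqref{prec}, $a_{j+1}\le(\frac14+\frac94\theta)a_j\le a_j/2$. Consequently
$$\sigma\Ex\Big\|\sum_j\bn_j\Big\|^2\le44\,\theta\Psi/T,\qquad\sigma\Ex\|\brho_J\|^2\le2T^4a_J\le6\,\theta\Psi/T .$$
Hence $\Ex\,\sigma\|\s\|^2\le100\,\theta\Psi/T\le\eta^2\Psi/(7T)$.
\end{proof}

All of this can be done with the kernel alone. Each of the vectors $\w,\p,\bd_j,\brho_j$ has the form $A\bu$, and we store it as the pair $(\bu,Q\bu)$. Its product with $A\tr$ or $U\tr$ is read from $Q\bu$. Adding $A\bu'$, where $\bu'$ has $k$ nonzero entries, requires $k$ columns of $Q$, which are discarded after use. The matrix $U\tr U$ consists of rescaled entries of $Q$.

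Apart from the trials at \textbf{S.4}, one iteration therefore takes
\begin{equation}\label{cost}
\Ot(T^4)\text{ kernel columns},\qquad\Ot(nT^4+T^9)\text{ work},\qquad\Ot(1)\text{ depth}.
\end{equation}
Each trial adds $O(n)$ work and $O(\log n)$ depth.

\section{Global Complexity Bounds}\label{sec:global}
We now restore the equality constraint.

\begin{theorem}\label{th:main}
For every instance of \eqref{svm} one can compute a feasible $\x$ and a classifier $(\w,\beta)$ with $\Phi(\w,\beta)+f(\x)\le\varepsilon n$, so that $\x$ is an $\varepsilon$-solution, in either of the following ways.
\begin{enumerate}[\rm(i)]
\item Deterministically, accessing $Q$ only through the product $Q\e$ and $O(\kappa^{1/5}L^3)$ systems $(Q+P)\bu=\bh$ with $P$ diagonal and positive definite.
\item By a randomized algorithm whose output is always correct. In expectation it computes $\Ot(n+\kappa)$ kernel columns and has work $\Ot((n+\kappa)^2)$ and depth $\Ot(\kappa^{1/5})$. On $n_p$ processors with shared memory, its expected time is
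$$\Ot\big((n+\kappa)^2/n_p+\kappa^{1/5}\big),$$
and it stores $\Ot(n_p+n+\kappa^{6/5})$ numbers besides the data.
\end{enumerate}
\end{theorem}
\begin{proof}
We keep two triples $(\beta_\pm,\w_\pm,\x_\pm)$ with $\beta_-<\beta_+$, both gaps at most $\varepsilon n/2$, and $\y\tr\x_-\ge0\ge\y\tr\x_+$. Initially
$$\beta_\pm=\pm(1+nK),\qquad\x_\pm=(\e\mp\y)/2,\qquad\w_\pm=A\x_\pm .$$
Both gaps vanish by \eqref{gap}, because $\|Q\x_\pm\|_\infty\le nK$.

Run Algorithm \ref{alg} at the midpoint of $[\beta_-,\beta_+]$, and replace one triple according to the sign of $\y\tr\x$. After $O(L)$ successful runs, $\beta_+-\beta_-\le\varepsilon/2$. Let $(\beta,\w,\x)$ be the convex combination of the triples with weights $\lambda$ and $1-\lambda$, chosen so that $\lambda\y\tr\x_-+(1-\lambda)\y\tr\x_+=0$. By convexity of $\Phi$ and $f$,
$$\Phi(\w,\beta)+f(\x)\le\varepsilon n/2+\lambda(\beta_+-\beta_-)\y\tr\x_-\le\varepsilon n .$$

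For (i), use the exact version and keep $\p$ in the form $A\bu'$. Then $\bd=A\bu$ solves the system at \textbf{S.2} if
$$\big(Q+(T+1)(\sigma H)^{-1}\big)\bu=(\sigma H)^{-1}(H\bxi^0-\bu').$$
This equation also supplies $A\tr\bd=Q\bu$, which updates $\br$. So each iteration needs one system.

For (ii), use Section \ref{sec:sets}. Consider first an ideal run, in which the sample of Lemma \ref{lem:prec} is redrawn until \eqref{prec} holds. Theorem \ref{th:box} applies to it. The actual run can be coupled with the ideal one so that they agree with probability at least $19/20$. Abort a run if its number of trials exceeds twenty times the bound on their expectation. A run then succeeds with probability at least $3/4-1/10>1/2$. Success is checked by evaluating \eqref{gap}, which takes $n$ columns, and a failed run is repeated.

Since $N=\Ot(T)$ and $T^5=243\kappa$, the bounds on columns, work and depth follow from \eqref{cost}. The algorithm consists of componentwise operations, sums and matrix products. Each is split evenly among the processors, which accumulate their terms and then add the partial sums along trees. Besides these partial sums, only $\Ot(1)$ vectors, index lists and $\bar q\times\bar q$ matrices are stored. This gives the bounds on time and storage.
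\end{proof}

\section{Lower Bounds on the Number of Rounds}\label{sec:lower}
Consider an algorithm that knows $n,\y,K,\varepsilon$ and learns about $Q$ in rounds. In each round it submits at most $S$ queries simultaneously. A query is one of the following:
\begin{itemize}
\item a vector $\bh$, answered by the product $Q\bh$;
\item a pair $(P,\bh)$ with $P$ symmetric positive definite, answered by $(Q+P)^{-1}\bh$.
\end{itemize}
Computation between rounds is free. The model contains gradient methods, interior point methods, iteratively reweighted least squares and the method of Theorem \ref{th:main}(i).

Throughout this section we assume
\begin{equation}\label{range}
\y\tr\e=0,\qquad nK\ge4,\qquad\varepsilon<1/16 ,
\end{equation}
and we reuse some letters from earlier sections. Every positive semidefinite $Q$ is an SVM instance: take the linear kernel and $\mathbf z_i=y_i\ba_i$.

The hard instance is a chain of $R$ links. The next lemma shows that every good point must be correlated with the end of the chain.

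\begin{lemma}\label{lem:chain}
Let $R\ge1$ be an integer with $300R\le\kappa^{1/5}$, and let $D=512R$. For $t=1,\dots,R$, let $\bv_t,\bze_t,\brho_t$ be orthogonal to $\e$ and $\y$ and supported on a block $I_t$, where the blocks are disjoint. Suppose that
\begin{equation}\label{links}
\begin{gathered}
\|\bv_t\|_\infty\le1,\qquad\|\bze_t\|_\infty,\|\brho_t\|_\infty\le D,\\
\bze_t\tr\bv_t=\brho_t\tr\bv_t\ge\frac n{16R},\qquad\|\bze_t-\brho_t\|_1\le\frac{2n}{DR}.
\end{gathered}
\end{equation}
Put $\brho_0=\e/(16R)$, $\bb_t=\brho_{t-1}-\bze_t$, $\Lambda=2^{16}\varepsilon R^3/n$ and
$$Q_t=\frac2n\e\e\tr+\Lambda\sum_{k=1}^t\bb_k\bb_k\tr,\qquad Q=Q_R .$$
Then $Q_{ii}\le K$ for all $i$, and no $\x$ with $\brho_R\tr\x\le n/(256R)$ is an $\varepsilon$-solution.
\end{lemma}
\begin{proof}
The blocks are disjoint, so the $i$-th entries of the vectors $\bb_t$ have squares summing to at most $3D^2$. Hence
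$$Q_{ii}\le2/n+3\cdot2^{34}\varepsilon R^5/n\le K/2+K/2 .$$
Next,
$$f(\x)+\frac n4=\frac{(\e\tr\x-n/2)^2}n+\frac\Lambda2\sum_t(\bb_t\tr\x)^2 .$$
Let $c_t=n/(16R\,\bze_t\tr\bv_t)\le1$ and $\x^*=(\e+\sum_tc_t\bv_t)/2$. This point is feasible and $\e\tr\x^*=n/2$. Its inner product with every $\bze_t$ and every $\brho_t$, including $\brho_0$, is $n/(32R)$. Thus all $\bb_t\tr\x^*$ vanish and $f^*=-n/4$.

Let $\x$ be feasible with $\brho_R\tr\x\le n/(256R)$. If $\e\tr\x\le n/4$, then $f(\x)-f^*\ge n/16>\varepsilon n$. Otherwise
$$\sum_t\bb_t\tr\x=\brho_0\tr\x-\brho_R\tr\x+\sum_t(\brho_t-\bze_t)\tr\x\ge\frac n{64R}-\frac n{256R}-\frac{2n}D=\frac n{128R}.$$
By the Cauchy--Schwarz inequality, $f(\x)-f^*\ge\Lambda n^2/(2^{15}R^3)=2\varepsilon n$.
\end{proof}

On an ordinary chain, with $\bze_t=\brho_t$, a single linear system propagates through all links. We prevent this by letting $\bze_t$ and $\brho_t$ differ on a few tall entries. These have small $\ell_1$ norm, so a point of the box gains little from them. Their Euclidean norm, however, is large enough to cancel the common part $\bv_t$ in every system queried in round $t$.

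\begin{theorem}\label{th:det}
Assume \eqref{range}, and let $R\ge1$ be an integer with
$$300R\le\min\{\kappa,\ n/S^3\}^{1/5}.$$
For every deterministic algorithm that uses fewer than $R$ rounds, there is a positive semidefinite $Q$ with $Q_{ii}\le K$ on which it does not return an $\varepsilon$-solution. This remains true if, during these rounds, it may also read up to $n/2$ columns of $Q$ in total.
\end{theorem}
\begin{proof}
We treat the output as a product query made in round $R$. In round $t$ we construct $\bv_t,\bze_t,\brho_t$, and we answer as if the matrix were $Q_t$. The \emph{probe} of a query is $\bh$ for a product, the returned solution for a system, and $\mathbf 1_i$ for column $i$. We will ensure that
\begin{equation}\label{probe}
\text{each probe of round $t$ is orthogonal to $\brho_t$ and to all $\bze_k,\brho_k$ with $k>t$.}
\end{equation}
Then $Q$ and $Q_t$ agree on these probes, so all answers are correct for $Q$. The output is orthogonal to $\brho_R$, and Lemma \ref{lem:chain} proves the theorem.

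\emph{Groups.} Let $m=(S+1)D^2$ and $p=\lfloor n/(2Rm)\rfloor$. Since $n\ge2^{41}S^3R^5\ge8SRm^2$, we have $p\ge4Sm$ and $n/(4R)\le mp\le n/(2R)$. After seeing the queries of round $t$, choose a block $I_t$ of $mp$ indices that avoids the earlier blocks and all columns requested so far. Split it into $m$ groups of size $p$.

For each system $(P_\ell,\bh_\ell)$ of this round, put $Z_\ell=(Q_{t-1}+P_\ell)^{-1}$. For $j=1,\dots,m$ in turn, choose $\s_j\in[-1,1]^n$, supported on group $j$ and orthogonal to:
\begin{itemize}
\item $\e$, $\y$, and the probes of all earlier products and systems;
\item the probes of the products of round $t$;
\item $Z_\ell\bh_\ell$, $Z_\ell\brho_{t-1}$ and $Z_\ell\s_1,\dots,Z_\ell\s_{j-1}$, for all $\ell$.
\end{itemize}
These are at most $2+S(R+m)\le p/2$ homogeneous equations. We take $\s_j$ to be a vertex of the resulting polytope. It has at least $p/2$ entries equal to $\pm1$, so $\|\s_j\|^2\ge p/2$.

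\emph{Tall entries.} Let $(\theta_1,\dots,\theta_m)$ be a vertex of the polytope defined by
$$-D^2\le\theta_j\le1,\qquad\sum_j\theta_j=0,\qquad\sum_j\theta_j\,\s_j\tr Z_\ell\s_j=0\quad\text{for all }\ell .$$
The polytope is nonempty because it contains the origin. At most $S+1$ coordinates of the vertex lie strictly between their bounds. Since the coordinates sum to zero, at most $m/D^2$ equal $-D^2$. Hence $J=\{j:\theta_j\ne1\}$ has at most $2m/D^2$ elements. Define
\begin{equation}\label{gadget}
\bv_t=\sum_{j\notin J}\s_j,\qquad\bze_t=\bv_t+D\sum_{j\in J}\s_j,\qquad\brho_t=\bv_t+\sum_{j\in J}\frac{\theta_j}D\,\s_j .
\end{equation}
Then $\bze_t\tr\bv_t=\brho_t\tr\bv_t=\|\bv_t\|^2\ge mp/4$ and $\|\bze_t-\brho_t\|_1\le2Dp|J|\le4mp/D$. So \eqref{links} holds. Moreover,
$$\brho_t\tr Z_\ell\bze_t=\sum_j\theta_j\,\s_j\tr Z_\ell\s_j=0\qquad\text{for all }\ell .$$

\emph{Consistency.} By the Sherman--Morrison formula,
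\begin{equation}\label{span}
(Q_t+P_\ell)^{-1}\bh_\ell\in\operatorname{span}\{Z_\ell\bh_\ell,\ Z_\ell\brho_{t-1},\ Z_\ell\bze_t\}.
\end{equation}
All three vectors are orthogonal to $\brho_t$. The remaining relations in \eqref{probe} were imposed in the choice of the blocks and of the $\s_j$.
\end{proof}

Take $S=1$ and $n\ge\kappa$. Theorems \ref{th:main}(i) and \ref{th:det} show that the worst-case deterministic number of rounds is $\kappa^{1/5}$ up to logarithmic factors. Likewise, for any fixed $C$, $K$ and $\varepsilon<1/16$, it is $n^{1/5}$ up to logarithmic factors.

The construction also applies to randomized algorithms when the answers carry a small backward error. Call an answer $\bu$ to a system \emph{$\delta$-accurate} if $\|(Q+P)\bu-\bh\|\le\delta\|Q\|\|\bu\|$. Call an answer to a product $\delta$-accurate if its error is at most $\delta\|Q\|\|\bh\|$.

\begin{theorem}\label{th:rand}
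There is an absolute constant $c$ with the following property. Assume \eqref{range}, $0<\delta\le1$ and $n\ge(\kappa S/\delta)^c$. Let $R\ge1$ be an integer with $300R\le\kappa^{1/5}$. For every randomized algorithm that uses fewer than $R$ rounds, there are a positive semidefinite $Q$ with $Q_{ii}\le K$ and a $\delta$-accurate oracle on which it returns an $\varepsilon$-solution with probability at most $1/3$.
\end{theorem}
\begin{proof}
Fix $R$ disjoint blocks, each made of $m=\lfloor n/(4R)\rfloor$ disjoint pairs of indices with label $1$. In each block, for the $j$-th pair $\{i,i'\}$, let $\bd_j=\mathbf 1_i-\mathbf 1_{i'}$ and $\s_j=\omega_j\bd_j$, with $\omega_j$ uniform on $[-1,1]$. Let $\theta_j=-D^2$ with probability $1/(1+D^2)$, and $\theta_j=1$ otherwise, so that $\Ex\theta_j=0$. All these choices are independent. Define the vectors by \eqref{gadget}.

For large $c$ we have $\Ex\|\bv_t\|^2\ge n/(8R)$ and $\Ex\|\bze_t-\brho_t\|_1\le n/(DR)$. By Chebyshev's inequality, \eqref{links} then holds for all $t$ with probability at least $0.9$.

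As before, answer in round $t$ with $Q_t$, and treat the output as a product in round $R$. Condition on the random bits of the algorithm and on the blocks before $t$. By \eqref{span}, a probe of round $t$ lies in $\mathcal Y+\operatorname{span}\{X\bze_t\}$, for a fixed subspace $\mathcal Y$ of dimension at most two and a fixed matrix $X$. After projecting, we may assume that the range of $X$ is orthogonal to $\mathcal Y$. Let $F^2=\sum_j\|X\bd_j\|^2$. If $F=0$, the second summand is absent. We use three estimates.
\begin{itemize}
\item For a fixed unit vector $\bu$, both $\brho_t\tr\bu$ and $\bze_t\tr\bu$ have second moment at most $2D^2$.
\item Write $\brho_t=\sum_ja_j\bd_j$ and $\bze_t=\sum_ja_j'\bd_j$. The pairs $(a_j,a_j')$ are independent, symmetric and bounded by $D$, and $\Ex a_ja_j'=\Ex\theta_j\omega_j^2=0$. In the expansion of $\brho_t\tr X\bze_t$, terms with different index sets $\{j,k\}$ are therefore uncorrelated and centered. Thus
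$$\Ex(\brho_t\tr X\bze_t)^2\le2D^4\sum_{j,k}(\bd_j\tr X\bd_k)^2\le4D^4F^2 .$$
\item By the Carbery--Wright inequality \cite{cw}, a nonnegative quadratic polynomial of a uniform point of a cube is below $\mu^2$ times its mean with probability $O(\mu)$, uniformly in the dimension. Given the $\theta_j$, the polynomial $\|X\bze_t\|^2$ in the $\omega_j$ has mean at least $F^2/3$. So $\|X\bze_t\|\ge\mu F/2$ except with probability $O(\mu)$.
\end{itemize}
It follows that, except with probability $O(\mu)$, the probe $\bu$ satisfies $|\brho_t\tr\bu|=O(D^2\mu^{-3/2})\|\bu\|$. Later blocks are independent of $\bu$, so the first estimate gives the same bound for each $\bze_k,\brho_k$ with $k>t$. Take $\mu$ to be a small multiple of $1/(SR^2)$. Then all these bounds hold together with probability at least $0.9$.

On this event, $\Lambda\le2^{16}R^3/n$ and $\|\bb_k\|\le2D\sqrt n$ give
$$\|(Q-Q_t)\bu\|\le\operatorname{poly}(R,S)\,n^{-1/2}\|\bu\|\le\delta\|\bu\| .$$
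Since $\|Q\|\ge2$, all answers are $\delta$-accurate. A feasible output $\x$ satisfies $\brho_R\tr\x\le\operatorname{poly}(R,S)\sqrt n\le n/(256R)$.

Let the oracle answer exactly whenever the answer from $Q_t$ is not $\delta$-accurate. With probability at least $0.8$, Lemma \ref{lem:chain} applies and the algorithm fails. By averaging, it fails with probability at least $0.8$ on some fixed instance satisfying \eqref{links}.
\end{proof}

\section{Remarks on Practical Realizations}\label{sec:remarks}
For fixed $C,K,\varepsilon$, an iteration of the sampled method computes about $n^{4/5}$ kernel columns and inverts one matrix of order about $n^{3/5}$, which takes the place of the usual cache. No assumption on the spectrum or sparsity of $Q$ is needed. Our constants are conservative, however, and we have neither analyzed rounding errors in Algorithm \ref{alg} nor run experiments.

The lower bounds concern the query model of Section \ref{sec:lower}. They do not exclude a smaller depth for algorithms that inspect the whole matrix, and the case of randomized algorithms with exact answers remains open. Finally, our accuracy refers to the average hinge loss, so Theorem \ref{th:main} does not improve the bound of \cite{kos2} for finding a hyperplane that separates all samples.

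\end{document}
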